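# The Limits of Mixing Past Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

Korotin, V'yugin and Burnaev (2020) proposed to offset the short memory of rolling-window ridge regression by mixing all the regressors it has produced. They suggested a comparison with the aggregating algorithm for regression (AAR), whose regret to linear functions is logarithmic. We make the worst-case comparison for all mixing rules at once. A rule may use all past data, but its forecast must lie between the smallest and the largest forecast of the past regressors.

Let the dimension be $k$, the window length $h$, the ridge parameter $\sigma\ge1$ and the number of steps $T$. Let signals, outcomes and the comparison vector have norm at most one. For $k\ge2$, the optimal regret per step as $T\to\infty$ is
$$\min\Big\{1,\ \frac{\sigma+k\ln(1+h/(k\sigma))}{h}\Big\}$$
up to absolute constants. For fixed $k\ge7$ and $T\ge50h$, the regret is also at least of order $\min\{T,h(h/\sigma)^{(k-3)/4}\}$. Hence, for such $k$, no mixing rule with any $\sigma\ge1$ and $h\le T/50$ has regret of smaller order than $T^{1-4/(k+5)}$. An explicit mixing algorithm with a tuned window attains $O(T^{1-4/(k+9)}\ln T)$.

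**Keywords:** Prediction with expert advice, Mixing past predictions, Rolling window, Ridge regression, Minimax regret, Lower bounds

## 1. Introduction

In this paper, we ask how much of the information discarded by a rolling window can be recovered by aggregation. A basic algorithm fits a ridge regression to the last $h$ observations at every step. A master algorithm keeps all the resulting functions and mixes their forecasts.

This scheme is due to Korotin et al. (2017, 2020). Their algorithm has regret $O(\ln(i+1))$ with respect to the regressor built at step $i$. That guarantee does not say how the mixture compares with the best linear function on the whole data. The 2020 paper ends by proposing a comparison with AAR (Vovk 2001; Azoury and Warmuth 2001), whose regret to a bounded linear function is $O(k\ln T)$.

We show that no change of the weights, the prior or the substitution function gives such a bound for a window $h\le T/50$ in dimension $k\ge7$. Our lower bounds assume bounded data and $\sigma\ge1$. They cover every master whose forecast stays within the range of the past regressors. Such a master pays two costs.

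The first cost is permanent. For $k\ge2$ it is of order $\min\{h,\sigma+k\ln(1+h/(k\sigma))\}$ per $h$ steps, and this order is exact. Thus, in the long run, the best mixing rule matches the guarantee of AAR restarted every $h$ steps and does no better. The term $\sigma$ is ordinary shrinkage. The logarithmic term comes from data on which all windows overfit in the same direction.

The second cost is paid at the start, and it grows quickly with the dimension. For fixed $k\ge7$ and $\sigma=1$, the regret is linear in $T$ throughout the range $50h\le T\le h^{(k+1)/4}$. This holds even for a master that knows the outcomes in advance. For $h\ge\sigma$, our upper bound on this cost exceeds the lower bound by a factor of order $h/\sigma$.

Limited memory in online learning was studied by Schneider and Vodrahalli (2024). They showed that running a standard algorithm on a rolling window can give constant regret per step, and found the optimal rate for learners that see only the window. Our master sees the whole history, so lower bounds based on missing information do not apply to it. Other ways to combine forgetting with aggregation mix restarted learners (Hazan and Seshadhri 2009), discount factors (Jacobsen and Cutkosky 2024) or window lengths (Drobac et al. 2026). In those methods the experts keep learning. Here each expert is frozen when it is created.

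Our first construction builds on the example of Lai and Robbins (1981), see also Lai and Wei (1982), in which an adaptive design makes the least squares slope inconsistent. Lattimore (2023) gives related finite-sample lower bounds. Those results concern an estimator fitted to the whole sample. We need the bias to hold surely and for every position of the window, since one exceptional regressor would stay in the pool forever.

Section 2 defines mixing rules and their regret. Sections 3 and 4 prove the two lower bounds. Section 5 gives a mixing algorithm and compares the bounds.

## 2. Preliminaries

The norm $\|\cdot\|$ is Euclidean, and $\mathbf e_1,\mathbf e_2,\dots$ are the coordinate vectors. Positive constants $c,C$ are absolute, and $c_k,C_k$ depend only on $k$. Their values may change from line to line.

### 2.1. Mixing rules

The data are pairs $(\mathbf x_t,y_t)\in\mathbb R^k\times\mathbb R$ with $\|\mathbf x_t\|\le1$ and $|y_t|\le1$. We call $(\mathbf 0,0)$ the *empty pair* and let all pairs with $t\le0$ be empty. The basic algorithm computes
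$$\mathbf w_t=\arg\min_{\mathbf w}\Big(\sigma\|\mathbf w\|^2+\sum_{s=t-h}^{t-1}(y_s-\mathbf w\cdot\mathbf x_s)^2\Big).\tag{1}$$
In particular, $\mathbf w_1=\mathbf 0$.

**Protocol 1**

FOR $t=1,\dots,T$

1. Receive the regressor $\mathbf w_t$ and the signal $\mathbf x_t$.
2. Output a forecast $\gamma_t$ such that
$$\min_{i\le t}\mathbf w_i\cdot\mathbf x_t\ \le\ \gamma_t\ \le\ \max_{i\le t}\mathbf w_i\cdot\mathbf x_t.\tag{2}$$
3. Receive $y_t$ and suffer the loss $(\gamma_t-y_t)^2$.

ENDFOR

A *mixing rule* is any strategy in this protocol. Both regression rules of Korotin et al. (2020, formulas (28) and (29)) satisfy (2), whatever the weights $p_i$. With $f_i=\mathbf w_i\cdot\mathbf x_t$, these rules are
$$\frac1{4\eta}\ln\frac{\sum_ip_ie^{-\eta(f_i-1)^2}}{\sum_ip_ie^{-\eta(f_i+1)^2}}\qquad\text{and}\qquad\sum_ip_if_i .$$
For the first rule, note that the fraction is a weighted mean of the numbers $e^{4\eta f_i}$.

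A mixture formed several steps before $t$ also satisfies (2). Our hard data do not depend on the rule, so the lower bounds hold for delayed forecasts and for losses averaged over delays. All three theorems below also remain true if $\mathbf w_t$ is set to $\mathbf 0$ for $t\le h$. This only shrinks the pool, and our algorithm uses only $\mathbf w_1,\mathbf w_{h+1},\mathbf w_{2h+1},\dots$.

### 2.2. Regret with respect to linear functions

Put $H_T=\sum_{t=1}^T(\gamma_t-y_t)^2$ and $L_T(\mathbf w)=\sum_{t=1}^T(\mathbf w\cdot\mathbf x_t-y_t)^2$. We study the minimax regret
$$R_T(k,h,\sigma)=\inf_{\text{mixing rules}}\ \sup_{\text{data}}\Big(H_T-\min_{\|\mathbf w\|\le1}L_T(\mathbf w)\Big).$$
The forecast $0$ is always allowed, so $R_T\le T$. Without the restriction (2), the following bound is available.

**Proposition 1** (Vovk 2001; Azoury and Warmuth 2001) *For every $\mathbf w$, AAR with parameter $\sigma>0$ satisfies*
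$$H_T\le L_T(\mathbf w)+\sigma\|\mathbf w\|^2+k\ln\Big(1+\frac T{k\sigma}\Big).$$

Restarting AAR every $h$ steps therefore gives a long-run regret per step of at most
$$\rho=\frac1h\Big(\sigma+k\ln\Big(1+\frac h{k\sigma}\Big)\Big).$$

## 3. A bias shared by all windows

In this section, $\sigma\ge1$. We construct data on which the residuals of the vector $\mathbf e_1$ are almost unpredictable, although every $\mathbf w_t$ has first coordinate at most $1/2$.

### 3.1. Series of stages

Fix $M=72$ and an even $L\ge6$. A *series* consists of $L$ stages. Stage $m$ has $2M\ell_m^2$ steps, where $\ell_m=4^m\lceil\sqrt\sigma\rceil$. Each step $t$ carries a noise value $\zeta_t\in[-1,1]$.

In the first half of the stage, the $\zeta_t$ are independent fair signs until their sum reaches $\pm\ell_m$, and are zero afterwards. Let $Z$ be their sum at the end of this half. Let $s_m$ be the sign of $Z$, with $s_m=1$ if $Z=0$. In the second half, put
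$$\zeta_t=\frac{s_m\ell_m-Z}{M\ell_m^2}.$$
The noise of the stage then sums to exactly $s_m\ell_m$, and all its partial sums lie in $[-\ell_m,\ell_m]$.

A simple random walk reaches $\pm\ell_m$ in expected time $\ell_m^2$. By Markov's inequality, the second half is nonzero with probability at most $1/M$. Hence
$$E\sum_{t\in\text{stage }m}\big(E[\zeta_t\mid\text{past}]\big)^2\le\frac1M\cdot M\ell_m^2\cdot\frac1{M^2\ell_m^2}=\frac1{M^2}.\tag{3}$$

Define $a_1=0$ and $a_{m+1}=a_m+s_m/(2M\ell_m)$. Write $a(t)=a_m$ for $t$ in stage $m$. The series on a coordinate $\nu\in\{2,\dots,k\}$ produces the pairs
$$\mathbf x_t=\tfrac12\big(a(t)\mathbf e_1+\mathbf e_\nu\big),\qquad y_t=\tfrac12\big(a(t)+\zeta_t\big).\tag{4}$$
These pairs satisfy the norm bounds, and $\mathbf x_t$ is determined by the past.

Let $I$ be a nonempty interval of steps of the series. Give each step weight $\omega=1$, and add one auxiliary point with weight $\omega=4\sigma$ and $a=\zeta=0$. On this weighted set, define
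$$S_I(f,g)=\sum\omega fg-\frac{(\sum\omega f)(\sum\omega g)}{\sum\omega},\qquad F_I=S_I\big(a,\tfrac12a+\zeta\big).$$

**Lemma 2** *The following bounds hold for every realization of the noise. If $I$ contains exactly $q$ complete stages, then $MF_I\le14\sigma-q/9$. If $I$ is the whole series, then $MF_I\le-L/9$.*

**Proof** Let $p$ be the last stage that meets $I$, and put $b=a-a_p$. Adding a constant to an argument does not change $S_I$. Dropping a nonpositive term, we obtain
$$F_I\le\sum\omega b\big(\tfrac12b+\zeta\big)+\frac{|\sum\omega b|\,|\sum_I\zeta_t|}{|I|}.\tag{5}$$

On stage $p$ we have $b=0$. On a stage $m<p$,
$$b=-\sum_{l=m}^{p-1}\frac{s_l}{2M\ell_l}=-\frac{s_m\theta_m}{M\ell_m},\qquad\frac13\le\theta_m\le\frac23.$$
A complete stage $m<p$ therefore contributes $(\theta_m^2-\theta_m)/M\le-2/(9M)$ to the first sum in (5). At most one stage $m<p$ is met only in part. It contributes at most $(\theta_m^2+2\theta_m)/M\le16/(9M)$. Also,
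$$\sum_I|b|\le\frac43\sum_{m<p}\ell_m\le\frac49\ell_p.\tag{6}$$
At the auxiliary point, $|b|=|a_p|\le1/(6M\sqrt\sigma)$. This point contributes at most $1/(18M^2)$ to the first sum in (5), and at most $2\sqrt\sigma/(3M)$ to $|\sum\omega b|$.

Suppose that $I$ is the whole series. Then $|I|\ge2M\ell_L^2$, $|\sum_I\zeta_t|\le\frac43\ell_L$ and $|\sum\omega b|\le0.45\,\ell_L$. Thus
$$MF_I\le-\tfrac29(L-1)+\tfrac1{18M}+0.3\le-L/9 .$$

For a general $I$, we have $|I|^{-1}\sum_I|b|\le4/(M\ell_p)$. If $I$ contains stage $p-1$, this follows from (6) and $|I|\ge M\ell_p^2/8$. Otherwise $I$ meets no stage before $p-1$, and $|b|\le8/(3M\ell_p)$ throughout $I$. Moreover, $|\sum_I\zeta_t|\le\min\{|I|,\frac83\ell_p\}$. Substituting in (5) gives
$$MF_I\le-\tfrac29(q-1)+\tfrac{16}9+\tfrac1{18M}+\tfrac{32}3+\tfrac23\sqrt\sigma\le14\sigma-q/9.\qquad\blacksquare$$

### 3.2. The permanent cost

**Theorem 3** *For all $k\ge2$, $\sigma\ge1$ and $T\ge h\ge1$,*
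$$R_T(k,h,\sigma)\ge c\,T\min\{1,\rho\}.$$

**Proof** Divide time into periods of length $2h$. Each period starts with a *burst* of at most $h$ pairs, and its other pairs are empty. At least $T/(3h)$ bursts fit completely into $T$ steps; we use only these. A window meets at most one burst, and meets it in a prefix or a suffix. The comparison vector is $\mathbf e_1$. We use two kinds of burst.

A burst of the first kind consists of $n=\min\{h,\lfloor\sigma\rfloor\}$ copies of $(\mathbf e_1,1)$. Every regressor then has first coordinate at most $n/(n+\sigma)\le1/2$. The regret is at least $n/4$ per burst.

For the second kind, take $g\le k-1$ independent series on distinct coordinates and run them one after another. After $gL/2$ of their $gL$ stages, insert $gL/2$ *test pairs* $(\tau\mathbf e_1,\tau)$, where $\tau=(18M)^{-1/2}$. The total length is at most $616\,g\sigma16^L$, and we require this to be at most $h$.

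We claim that every regressor again has first coordinate at most $1/2$. Fix a window that contains $q$ complete stages and $n$ test pairs. If $n>0$, the window contains the first or the last $gL/2$ stages. So $q\ge n$ in all cases.

Let $G(\beta)$ be the minimum of the objective in (1) over vectors with first coordinate $\beta$. Each series has its own second coordinate, so (4) gives
$$G(\beta)=\sigma\beta^2+n\tau^2(1-\beta)^2+\frac14\sum_IS_I\big((1-\beta)a+\zeta,\,(1-\beta)a+\zeta\big).$$
Here $I$ runs over the parts of the series that lie in the window. The auxiliary point represents the ridge penalty on coordinate $\nu$. At most one series is met only in part, so Lemma 2 gives $M\sum_IF_I\le14\sigma-q/9$. Therefore
$$G'(\tfrac12)=\sigma-n\tau^2-\frac12\sum_IF_I\ \ge\ \sigma\Big(1-\frac7M\Big)+\frac{q-n}{18M}>0 .$$
Since $G$ is convex, the claim follows.

By (2), every mixing rule loses at least $\tau^2/4$ on each test pair, while $\mathbf e_1$ loses nothing. On a pair (4), the loss of $\mathbf e_1$ is $\zeta_t^2/4$. The conditional expected loss of the rule is at least $\operatorname{Var}(\zeta_t\mid\text{past})/4$. By (3), the expected regret per burst is at least
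$$\frac{gL}2\cdot\frac1{72M}-\frac{gL}{4M^2}=\frac{gL}{288M}.$$

It remains to choose the parameters. Put $B=616\cdot16^6$. If $h<B\sigma$, the first kind gives regret at least $ch$ per burst, which suffices. Otherwise it gives at least $c\sigma$. In that case, also take
$$g=\min\{k-1,\lfloor h/(B\sigma)\rfloor\},$$
and let $L\ge6$ be the largest even integer with $616\,g\sigma16^L\le h$. If $g=k-1$, the maximality of $L$ gives $gL\ge ck\ln(1+h/(k\sigma))$. If $g<k-1$, the same bound follows from $g\ge h/(2B\sigma)$ and $\ln(1+x)\le x$.

The better of the two kinds thus gives expected regret at least $ch\rho$ per burst. For each rule, some realization of the data attains at least the expected total regret. ■

## 4. The start-up cost

In this section, the data are deterministic. On a fixed fraction of the steps the outcome is large, while all past regressors give forecasts that are negative or close to zero.

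Each such test is linked to the previous test so that fitting the old one pushes the forecast for the new one down. By itself, this device needs a fresh coordinate for every test. We reuse four coordinates instead. The remaining coordinates serve to make every old regressor useless on later tests.

### 4.1. Reusing coordinates

Let $[l]\in\{1,2,3,4\}$ be the residue of $l$ modulo 4.

**Lemma 4** *Let $k\ge7$ and $0<\varepsilon<1$. Let $N\ge2$ be even and put $J=5N^{k-3}$. There are vectors*
$$\mathbf v_l=(\mathbf e_{[l]},\mathbf c_l)\in\mathbb R^4\times\mathbb R^{k-4},\qquad\|\mathbf c_l\|\le\varepsilon\qquad(-1\le l\le J+1)$$
*and vectors $\mathbf u_1,\dots,\mathbf u_J\in\mathbb R^k$ of norm at most $D=C_kN^2/\varepsilon$, where $C_k\ge1$, such that*
$$\mathbf u_i\cdot\mathbf v_l=0\quad(i-2\le l\le i+1),\qquad\mathbf u_i\cdot\mathbf v_l\le-1\quad(l\ge i+2).\tag{7}$$

**Proof** Put $r=k-5\ge2$. The grid graph on $\{5,10,\dots,5N\}^r$ contains a spanning $N\times N^{r-1}$ rectangular grid. Since $N$ is even, it has a Hamiltonian cycle. Traverse this closed curve repeatedly in unit steps. We obtain points $\mathbf p_l$, $l\in\mathbb Z$, with period $P=5N^r\ge20$.

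If two points are at least $5/2$ apart along the curve in both directions, their squared distance is at least $25/8$. Indeed, points on the same edge or on consecutive edges are joined by at most two collinear or perpendicular segments. Points on other edges are at distance at least 5.

Put $\mathbf z_i=(\mathbf p_{i-1}+\mathbf p_i)/2$ and
$$\phi_i(l)=\|\mathbf p_l-\mathbf z_i\|^2+4l/P .$$
Given $l$, let $l'\in\{i-2,\dots,i+1\}$ satisfy $[l']=[l]$. Then $\|\mathbf p_{l'}-\mathbf z_i\|^2\le9/4$. For $i+2\le l\le i-3+P$, the previous paragraph gives $\phi_i(l)-\phi_i(l')\ge7/8$. For $l\ge i-2+P$, this difference is at least $4(P-3)/P-9/4>7/8$.

Define
$$\mathbf c_l=\delta\Big(\frac{\mathbf p_l}N,\ \frac{\|\mathbf p_l\|^2+4l/P}{N^2}\Big).$$
Since $J=N^2P$, a choice $\delta=c_k\varepsilon$ ensures $\|\mathbf c_l\|\le\varepsilon$. For $i-2\le l'\le i+1$, let coordinate $[l']$ of $\mathbf u_i$ be $2(\phi_i(l')-\|\mathbf z_i\|^2)$. Let its last $r+1$ coordinates be $(2/\delta)(2N\mathbf z_i,-N^2)$. Then $\|\mathbf u_i\|\le C_kN^2/\varepsilon$ and
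$$\mathbf u_i\cdot\mathbf v_l=2\big(\phi_i(l')-\phi_i(l)\big),$$
which proves (7). ■

### 4.2. The data

A full-rank weighted least squares solution is a convex combination of the solutions of its nonsingular square subsystems. This classical fact follows from Cramer's rule and the Cauchy–Binet formula (see Ben-Tal and Teboulle 1990).

Apply it to a ridge regression in $\mathbb R^4$ whose signals are among the vectors $\mathbf e_{[l]}$ and $\mathbf e_{[l-1]}+3\mathbf e_{[l]}$. The penalty adds four equations that set the coordinates to zero. Only finitely many square matrices occur. Hence the solution $\boldsymbol\alpha$ satisfies
$$\|\boldsymbol\alpha\|_1\le C_0\max_s|y_s|,\tag{8}$$
where $C_0\ge1$ is absolute. In particular, $C_0$ does not depend on the multiplicities or the ridge parameter. Fix $\varepsilon=1/(40C_0)$.

For convenience, we allow signals of norm at most 4 and use the ridge parameter $\sigma'=16\sigma$. Dividing all signals and outcomes by 4 gives admissible data with the same regressors for the parameter $\sigma$. It divides all losses by 16.

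Put $n=\lfloor h/5\rfloor$. Take the vectors of Lemma 4, and assume that
$$\frac{\varepsilon}{4D}\sqrt{\frac n{\sigma'}}\ge C_0.\tag{9}$$
Put $\kappa=\sqrt{\sigma'/n}\,/(2D)$. Condition (9) implies $\sigma'\le n$ and $\kappa D\le\varepsilon$. Period $j=1,\dots,J$ has length $h-n$ and consists of the following, in order:

1. $n$ *links* $(\mathbf v_{j-1}+3\mathbf v_j,\ 0)$;
2. $n$ *steering pairs* $(\kappa\mathbf u_j,\ \varepsilon)$;
3. $n$ *tests* $(\mathbf v_j,\ 1)$;
4. $h-4n\ge n$ empty pairs.

**Lemma 5** *At every test of a period $l\ge2$, every available regressor $\mathbf w$ satisfies $\mathbf w\cdot\mathbf v_l\le0.01$.*

**Proof** The claim is clear for $\mathbf w_1=\mathbf 0$. Let $\mathbf w$ be fitted on a window that ends at position $o$ of period $j$. Apart from empty pairs, this window consists of the positions greater than $o-n$ in period $j-1$ and the positions at most $o$ in period $j$.

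Its steering signals lie in the span of $\mathbf u_{j-1},\mathbf u_j$. Its links and tests lie in the span of $\mathbf v_{j-2},\mathbf v_{j-1},\mathbf v_j$. (For $j=1$, omit $\mathbf u_0$.) These spans are orthogonal by (7). Hence $\mathbf w=\mathbf w^S+\mathbf w^C$, where $\mathbf w^S$ is the ridge fit to the steering pairs alone and $\mathbf w^C$ is the ridge fit to the links and tests alone.

*The steering part.* The window has at most $2n$ steering pairs, so $\|\mathbf w^S\|\le2n\varepsilon\kappa D/\sigma'$. For each steering signal $\mathbf x_s$,
$$|\mathbf w^S\cdot\mathbf x_s|\le2n\varepsilon\kappa^2D^2/\sigma'=\varepsilon/2 .$$
The normal equation is $\sigma'\mathbf w^S=\sum_s(\varepsilon-\mathbf w^S\cdot\mathbf x_s)\mathbf x_s$. It shows that $\mathbf w^S$ is a nonnegative combination of $\mathbf u_{j-1}$ and $\mathbf u_j$. By (7),
$$\mathbf w^S\cdot\mathbf v_l\le0\qquad(l\ge j).\tag{10}$$
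If $j=1$ and $o\le2n$, the window has no tests. Then $\mathbf w^C=\mathbf 0$, and (10) proves the claim. Every other window contains all $n$ steering pairs of period $j-1$ or of period $j$. The corresponding coefficient is at least $n\varepsilon\kappa/(2\sigma')$, which is at least $C_0$ by (9). Therefore
$$\mathbf w^S\cdot\mathbf v_l\le-C_0\qquad(l\ge j+2).\tag{11}$$

*Links and tests.* Write $\mathbf w^C=\sum_{m=j-2}^j\alpha_{[m]}\mathbf v_m$ and put $\alpha_{[j+1]}=0$. Thus $\boldsymbol\alpha$ consists of the first four coordinates of $\mathbf w^C$. Let $\boldsymbol\alpha^0$ be the ridge fit to the links and tests with their signals truncated to the first four coordinates.

Fix the other coordinates of $\mathbf w^C$ at their optimal values. Then $\boldsymbol\alpha$ solves the truncated problem with outcomes changed by at most $4\varepsilon^2\|\boldsymbol\alpha\|_1$. By linearity and (8),
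$$\|\boldsymbol\alpha^0\|_1\le C_0,\qquad\|\boldsymbol\alpha-\boldsymbol\alpha^0\|_1\le4C_0\varepsilon^2\|\boldsymbol\alpha\|_1 .$$
It follows that $\|\boldsymbol\alpha\|_1\le2C_0$ and, for every $l$,
$$|\mathbf w^C\cdot\mathbf v_l-\alpha^0_{[l]}|\le8C_0^2\varepsilon^2+2C_0\varepsilon^2\le0.01.\tag{12}$$

For $l\ge j+2$, the claim follows from (11) and (12). For $l=j+1$, it follows from (10), (12) and $\alpha^0_{[j+1]}=0$. The remaining case is $l=j\ge2$ and $o<3n$. There it suffices to show that $\alpha^0_{[j]}\le0$. Write $a=\alpha^0_{[j-1]}$ and $b=\alpha^0_{[j]}$.

If $o\le2n$, the only tests in the window are the $n$ tests of period $j-1$. Then $\boldsymbol\alpha^0=nA^{-1}\mathbf e_{[j-1]}$ for a positive definite matrix $A$, so $a>0$. If the window has $n'$ links of period $j$, the normal equation for $b$ is $\sigma'b+3n'(a+3b)=0$. Hence $b\le0$.

If $2n<o<3n$, the window has no links of period $j-1$. It has all tests of period $j-1$, all links of period $j$, and $n'<n$ tests of period $j$. The normal equations are
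$$(2n+\sigma')a+3nb=n,\qquad3na+(9n+n'+\sigma')b=n'.$$
Their determinant is positive, so $b$ has the sign of $(2n+\sigma')n'-3n^2$. This number is negative because $\sigma'\le n$. ■

### 4.3. The lower bound

**Theorem 6** *For all $k\ge7$, $\sigma\ge1$, $h\ge1$ and $T\ge50h$,*
$$R_T(k,h,\sigma)\ge c_k\min\big\{T,\ h(h/\sigma)^{(k-3)/4}\big\}.$$

**Proof** If (9) fails for $N=2$, then $h/\sigma\le C_k$, and Theorem 3 gives $R_T\ge c_kT$. Otherwise take the largest even $N$ for which (9) holds. Then $N\ge c_k(h/\sigma)^{1/4}$ and $n\ge h/10$. Use the first $J'=\min\{J,\lfloor T/h\rfloor\}$ periods, followed by empty pairs. Since $J\ge80$, we have $J'\ge50$.

The vector $\mathbf w^*=\frac1{17}(1,1,1,1,0,\dots,0)$ satisfies $\mathbf w^*\cdot\mathbf v_l=1/17$ for all $l$. Its loss in one period is at most
$$n\big((4/17)^2+4\varepsilon^2+(16/17)^2\big)\le0.95\,n.$$
By Lemma 5, every mixing rule loses at least $0.98\,n$ in each period after the first. Its regret is therefore at least
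$$n\big(0.98(J'-1)-0.95J'\big)\ge nJ'/100 .$$
Divide by 16 and substitute $J=5N^{k-3}$. ■

The same construction shows what happens without mixing. Let $k\ge4$ and $h\ge100\sigma$. Take $\mathbf v_l=\mathbf e_{[l]}$, make the steering pairs empty, and continue for any number of periods. The computation of $b$ above shows that the *latest* regressor gives a nonpositive forecast at every test after the first period. Its regret is thus at least $cT$ for all $T\ge50h$, even if its forecasts are clipped to $[-1,1]$. The next section shows that mixing reduces this constant rate to $O(\rho)$.

## 5. An algorithm for mixing past regressors

We divide time into blocks of length $h$. Within a block, we run online ridge regression restricted to the convex hull of the regressors fitted on earlier blocks. The analysis within a block is standard (Azoury and Warmuth 2001; Vovk 2001), with a projection as in Hazan et al. (2007). What remains is to bound the total loss caused by the restriction.

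**Algorithm 1**

FOR $j=1,2,\dots$

1. Let $K_j$ be the convex hull of $\mathbf w_1,\mathbf w_{h+1},\dots,\mathbf w_{(j-1)h+1}$. Put $\mathbf z=\mathbf 0$ and $B=\sigma I$.
2. For $t=(j-1)h+1,\dots,jh$:
   - Receive $\mathbf x_t$. Output $\mathbf z\cdot\mathbf x_t$ clipped to $[-1,1]$ as the forecast $\gamma_t$.
   - Receive $y_t$. Let $\mathbf z'$ minimize $\|\mathbf p-\mathbf z\|_B^2+(y_t-\mathbf p\cdot\mathbf x_t)^2$ over $\mathbf p\in K_j$.
   - Replace $\mathbf z$ by $\mathbf z'$ and $B$ by $B'=B+\mathbf x_t\mathbf x_t^{\top}$.

ENDFOR

Here $\|\mathbf p\|_B^2=\mathbf p^\top B\mathbf p$. Both $0$ and $\mathbf z\cdot\mathbf x_t$ lie in the interval (2), so this is a mixing rule.

We need a packing argument of the kind used to approximate convex bodies (Dudley 1974).

**Lemma 7** *Let $0<\delta\le1$. Suppose that $\mathbf q_1,\dots,\mathbf q_n$ lie in a unit ball of $\mathbb R^k$, and that each $\mathbf q_j$, $j\ge2$, is at distance at least $\delta$ from the convex hull of its predecessors. Then $n\le C_k\delta^{-(k+1)/2}$.*

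**Proof** For $j\ge2$, choose a unit vector $\mathbf e$ with $\mathbf e\cdot(\mathbf q_j-\mathbf q_i)\ge\delta$ for all $i<j$. The cap
$$\{\mathbf q_j+\mathbf b:\ \|\mathbf b\|\le1,\ \mathbf e\cdot\mathbf b>1-\delta\}$$
misses the unit balls centered at all earlier points. These caps are therefore disjoint. They lie in a ball of radius 2, and each has volume at least $c_k\delta^{(k+1)/2}$. ■

**Theorem 8** *For all $k,h,T\ge1$, $\sigma>0$ and $\mathbf w\in\mathbb R^k$, Algorithm 1 satisfies*
$$H_T-L_T(\mathbf w)\le\frac Th\Big(\sigma\|\mathbf w\|^2+4k\ln\Big(1+\frac h{k\sigma}\Big)\Big)+C_kh\Big(1+\frac h\sigma\Big)^{(k+1)/4}.$$

**Proof** An incomplete last block costs at most $4h$, which the last term absorbs. Consider a complete block $j$, and put
$$Q_j(\mathbf p)=\sigma\|\mathbf p\|^2+\sum_{t\in\text{block }j}(y_t-\mathbf p\cdot\mathbf x_t)^2 .$$
At step $t$, let $s_t=\mathbf x_t^\top B^{-1}\mathbf x_t$. The quadratic minimized by the algorithm has matrix $B'$ and unconstrained minimum $(y_t-\mathbf z\cdot\mathbf x_t)^2/(1+s_t)$. By the optimality of $\mathbf z'$, every $\mathbf p\in K_j$ satisfies
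$$\|\mathbf p-\mathbf z\|_B^2+(y_t-\mathbf p\cdot\mathbf x_t)^2\ge\frac{(y_t-\mathbf z\cdot\mathbf x_t)^2}{1+s_t}+\|\mathbf p-\mathbf z'\|_{B'}^2 .$$
Clipping does not increase the loss and makes it at most 4. Since $s/(1+s)\le\ln(1+s)$,
$$(\gamma_t-y_t)^2\le\frac{(y_t-\mathbf z\cdot\mathbf x_t)^2}{1+s_t}+4\ln(1+s_t).$$
Let $A_j$ be the value of $B$ at the end of the block. Then
$$\sum_t\ln(1+s_t)=\ln\det(A_j/\sigma)\le k\ln\Big(1+\frac h{k\sigma}\Big).$$
By telescoping, the loss on the block is at most
$$\min_{K_j}Q_j+4k\ln\Big(1+\frac h{k\sigma}\Big).\tag{13}$$

The unconstrained minimizer of $Q_j$ is $\mathbf q_j=\mathbf w_{jh+1}$, which belongs to every later hull. Put
$$a_j=\min_{\mathbf p\in K_j}\|\mathbf p-\mathbf q_j\|_{A_j},\qquad b_j=\|\mathbf w-\mathbf q_j\|_{A_j}.$$
Then $\min_{K_j}Q_j=Q_j(\mathbf w)+a_j^2-b_j^2$. Also $a_j^2\le Q_j(\mathbf 0)\le h$, because $\mathbf 0\in K_j$. It remains to bound the sum of $a_j^2$ over the blocks with $a_j>b_j$.

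Fix $a>0$, and consider those of these blocks for which $a/2<a_j\le a$. We have $\sigma I\preceq A_j\preceq(\sigma+h)I$. Hence their points $\mathbf q_j$ lie within distance $a/\sqrt\sigma$ of $\mathbf w$. Each is at distance at least $a/(2\sqrt{\sigma+h})$ from the convex hull of the earlier ones. Lemma 7, with $\delta=\frac12(1+h/\sigma)^{-1/2}$, shows that there are at most $C_k(1+h/\sigma)^{(k+1)/4}$ such blocks. Summing over $a=2^{-m}\sqrt h$, $m\ge0$, gives
$$\sum_j(a_j^2-b_j^2)\le C_kh(1+h/\sigma)^{(k+1)/4}.$$
Together with (13), this proves the theorem. ■

A master that knew each block in advance could use the minimizer in (13) directly and avoid the logarithmic term. This explains why the data of Section 3 must be unpredictable, although those of Section 4 are deterministic.

**Corollary 9** *(a) For all $k\ge2$, $h\ge1$ and $\sigma\ge1$,*
$$c\min\{1,\rho\}\le\liminf_{T\to\infty}\frac{R_T}T\le\limsup_{T\to\infty}\frac{R_T}T\le4\min\{1,\rho\}.$$
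*(b) For $k\ge7$ and all sufficiently large $T$,*
$$c_kT^{1-\frac4{k+5}}\le\inf_{1\le h\le T/50,\ \sigma\ge1}R_T(k,h,\sigma)\le C_kT^{1-\frac4{k+9}}\ln T .$$

**Proof** Part (a) follows from Theorems 3 and 8 and the bound $R_T\le T$.

For (b), put $\lambda=h/\sigma\le h$. If $\lambda\le T^{4/(k+5)}$, apply Theorem 3 and use $\rho\ge1/\lambda$. Otherwise apply Theorem 6 and use
$$h\lambda^{(k-3)/4}\ge\lambda^{(k+1)/4}\ge T^{(k+1)/(k+5)}.$$
For the upper bound, take $\sigma=1$ and $h=\lceil T^{4/(k+9)}\rceil$ in Theorem 8. ■

Some restriction on $h$ is needed in (b). If $h\ge T$, then (1) is ordinary online ridge regression. The argument for (13), with $\mathbb R^k$ in place of $K_j$, gives regret $O(k\ln T)$ for its clipped forecasts when $\sigma=1$. For $k\ge7$ and $\sigma=1$, shortening the window from $T$ to $\lfloor T/50\rfloor$ thus changes the minimax regret from at most logarithmic to linear.

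## 6. Conclusion

We have determined, up to absolute constants, the long-run regret per step of mixing past rolling-window ridge regressors, for bounded data, $k\ge2$ and $\sigma\ge1$. Mixing can reduce it from a constant to the rate guaranteed by AAR restarted once per window, and no further. Tuning the window does not restore logarithmic regret while $h\le T/50$ and $k\ge7$. In dimension $k=20$, used in the experiment of Korotin et al. (2020), the best exponent of $T$ lies between $21/25$ and $25/29$.

These are worst-case results, so they do not conflict with good performance on particular stochastic data. They show that, with such a window, a master can match AAR on all data only if it sometimes forecasts outside the range of all past regressors. We have not determined the exact power of $h/\sigma$ in the start-up cost. For $k\ge7$ it lies between $(k-3)/4$ and $(k+1)/4$.
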